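# Robustness Is Free for Every Class of Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-David, Bie, Kamath and Lechner showed that a learnable class of distributions can become unlearnable when an adversary deletes a little probability mass. We prove that this never happens to a class of Gaussians, and that robustness then costs only a constant factor.

Let $\mathcal C$ be any set of Gaussians, in finite or infinite dimension, with arbitrary and possibly singular covariances. Suppose $n$ samples suffice to learn $\mathcal C$ to total variation error $\varepsilon$. Then $O(n)$ samples suffice to learn it agnostically with error $3.01\,\mathrm{opt}+8\varepsilon$. They also suffice for error $O(\eta+\varepsilon)$ when an adaptive adversary replaces an $\eta$ fraction of the sample. All constants are absolute.

The proof shows that deleted Gaussian mass can be resynthesized from what remains. The same method gives a sharp corruption threshold for Gaussian mixtures and a dichotomy for binary product distributions.

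## 1 Introduction

In distribution learning, a learner knows a class $\mathcal C$, receives samples from an unknown $p\in\mathcal C$, and must approximate $p$ in total variation distance. Models are rarely exact. We therefore also want a learner whose error degrades gracefully when the data is only close to the class. This is *robust*, or *agnostic*, learning.

For binary classification, realizable and agnostic learnability coincide. Ben-David, Bie, Kamath and Lechner [BBKL23] showed that for distributions they do not. Mass *added* to $p$ is harmless, because some subset of the sample is still clean. Mass *deleted* from $p$ can be fatal, because the learner may depend on a rare event that it will now never see. Their counterexample plants such an event: a light atom that spells out the name of the distribution.

This leaves open whether the phenomenon affects the models that robust statistics studies. Many of these are classes of Gaussians, including sparse means, spiked covariances, graphical models, linear dynamical systems and Gaussian processes. Their robust guarantees have been proved one structural assumption at a time. An arbitrary class of Gaussians has no such structure. Its parameters can encode anything, and its learner can depend on events far out in the tails. We ask: *can a class of Gaussians be much harder to learn robustly than to learn?*

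It cannot. We make two main contributions.

- We convert any realizable learner for any class of Gaussians into an agnostic learner, and into a learner that withstands adaptive corruption. The sample size and the additive error grow by absolute constant factors.
- We locate where this implication stops. For Gaussian mixtures it holds until the adversary can afford to delete a whole component. For binary product distributions it holds exactly when the nontrivial biases stay away from $0$ and $1$.

### 1.1 Definitions of Learnability

We write $d_{\mathrm{TV}}$ for total variation distance and $\mathrm{KL}$ for relative entropy. Logarithms are natural unless a base is shown. Domains are standard Borel, and learners may be randomized. The learners that we start from are assumed measurable. Where our own learners make an arbitrary choice, the guarantee covers every such choice.

A *Gaussian* is a distribution on $\mathbb R^d$ or $\mathbb R^{\mathbb N}$ whose finite-dimensional marginals are normal, possibly degenerate. Every Gaussian is the image of a standard Gaussian under a lower triangular affine map.

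**Definition 1.1 (Learnability).** Let $n_{\mathcal C}(\varepsilon)$ be the least $n\ge1$ for which some learner, given $n$ i.i.d. samples from any $p\in\mathcal C$, outputs $h$ with $d_{\mathrm{TV}}(h,p)\le\varepsilon$ with probability at least $9/10$. The class is *learnable* if $n_{\mathcal C}(\varepsilon)<\infty$ for all $\varepsilon>0$.

**Definition 1.2 (Robust learnability).** For a distribution $q$, let $\mathrm{opt}=\inf_{p\in\mathcal C}d_{\mathrm{TV}}(p,q)$. The class is *$\alpha$-robustly learnable* if for all $\varepsilon,\delta>0$ there is a learner with the following guarantee. Given a fixed finite number of i.i.d. samples from any $q$, it outputs $h$ with $d_{\mathrm{TV}}(h,q)\le\alpha\cdot\mathrm{opt}+\varepsilon$ with probability at least $1-\delta$.

We say that $q$ arises from $p$ by *deleting mass $\eta$* if $p=(1-\eta)q+\eta r$ for some distribution $r$. Our lower bounds use only deletion. Our strongest adversary may alter both the distribution and the sample.

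**Definition 1.3 (Adaptive corruption).** An *$\eta$-corrupted sample* of size $m$ from $p$ is produced in two steps, with budgets $\eta_1+\eta_2\le\eta$. First, $m$ i.i.d. points are drawn from some $q$ with $d_{\mathrm{TV}}(p,q)\le\eta_1$. Then an adversary inspects them and replaces at most $\eta_2m$ of them.

### 1.2 Results and Techniques

Our main result assumes nothing about the class except that its members are Gaussian.

**Theorem 1.4 (Informal).** *For every class $\mathcal C$ of Gaussians, $O(n_{\mathcal C}(\varepsilon))$ samples suffice for agnostic error $3.01\,\mathrm{opt}+8\varepsilon$. They also suffice for error $O(\eta+\varepsilon)$ from an $\eta$-corrupted sample.*

There is no dependence on the dimension, the condition number or the metric entropy, and there is no logarithmic factor. The learner does not need to know $\eta$.

The proof rests on a statement that does not mention learning.

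**Theorem 1.5 (Informal).** *Suppose $q$ overlaps an unknown Gaussian $p$ in any constant amount of mass. From $O(n)$ samples of $q$ one can form $2^{O(n)}$ datasets of size $n$ such that any event that is likely under $p^n$ is likely to contain one of them.*

The dimension may be much larger than $n$, so one cannot estimate $p$ and then sample from the estimate. Our datasets consist of affine combinations of the observed points. There are three ideas.

1. *Rare events can be reached cheaply.* Two data points simulate one step of the Ornstein–Uhlenbeck process of the unknown $p$. By hypercontractivity, the set of points that can step into a target $B$ is, with constant probability, a constant factor heavier than $B$. An adversary with a small constant budget cannot prevent this. So $O(1+\log(1/p(B)))$ points suffice to reach $B$, even if all of $B$ was deleted.
2. *Rare events are rarely needed.* A clean point falls in an event of mass $\beta$ only with probability $\beta$. Since $\int_0^1\log(1/\beta)\,d\beta=1$, matching one clean point costs $O(1)$ observations on average.
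3. *Any overlap can be enlarged.* No set of intermediate Gaussian measure is nearly closed under random rotations of triples. This is a dimension-free form of the classical characterization of Gaussians by rotation invariance.

Given the datasets, we run the realizable learner on each one and select among its answers, as [BBKL23] do for additive contamination. A local tournament then reaches error $O(\eta+\varepsilon)$ without the usual factor $1/\varepsilon^2$.

The first two ideas use only two moment inequalities, so they apply beyond single Gaussians.

**Theorem 1.6 (Informal).** *A learnable class of Gaussian mixtures with weights at least $w$ tolerates every corruption level below $w$, and need not tolerate level $w$. For a set $\Theta$ of allowed biases, all learnable classes of binary product distributions are robustly learnable if and only if $\Theta$ accumulates at neither $0$ nor $1$.*

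The formal statements are as follows.

- Deleted Gaussian mass can be resynthesized (Theorem 2.1).
- Gaussian learnability implies agnostic and adaptive robustness at constant cost (Theorems 3.1 and 3.2).
- The implication has sharp limits for mixtures and products (Theorems 4.1 and 4.2).
- For Gaussian classes, compression implies robust compression (Theorem 5.1).

All results are information-theoretic. The learners are inefficient and the constants are large.

### 1.3 Related Work

The closest work is [BBKL23]. We borrow its strategy of enumerating datasets and then selecting, and our counterexamples adapt its planted atom. A similar strategy for supervised learning appears in [HKLM22]. Lechner, Bie and Kamath [LBK25] showed that, for general classes, learnability does not imply robustness to adaptive additions. By contrast, it does imply approximately private learnability [AAB+26].

Blanc and Valiant [BV24], following [BLMT22], use subsampling to turn oblivious robustness into adaptive robustness at polynomial cost. They start from a learner that is already robust. Our Claim 3.3 also subsamples, and it uses a consistency argument in the spirit of resilience [SCV18].

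Earlier robust learners for Gaussians assume structure. Examples are efficient algorithms for specific models [DKK+16, LRV16], bounds through the VC dimension of Yatracos sets [Yat85, DL01], robust compression [ABH+20], and star-shaped constraints on the mean [PN24].

The theory of Le Cam and Birgé [LeC73, Bir83, Bir06] gives robust estimators from entropy bounds, and our final local step is their argument. For a known covariance, that theory together with Fano's inequality already shows that robustness is free. For general covariances the two match only among nearby Gaussians, since distant ones can have arbitrarily large relative entropy. Finding the right neighborhood is the new part.

Ashtiani et al. [ABH+20] encode the parameters of a Gaussian as linear combinations of samples, using at least as many samples as dimensions. Our construction is instead a Gaussian analogue of self-correction [BLR93]. Growing a set of reachable targets is an idea familiar from random subset sum [Lue98]. The rotation argument is inspired by Kac [Kac39, Kac56]. Finally, robustness is not free for all Gaussian tasks, as mean *testing* shows [CHL+23].

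## 2 Deleted Gaussian Mass Can Be Resynthesized

We allow $p$ to be a mixture, which takes no extra work. The standard facts that we use are collected in Appendix A.

**Theorem 2.1 (Formal version of Theorem 1.5).** *For every $\zeta\in(0,1)$ there is an integer $L_\zeta$ with the following property. For every $n$, a randomized procedure maps $L_\zeta n$ points to a list $\Lambda$ of at most $3^{L_\zeta n}$ datasets of size $n$. Let $p$ be a finite mixture of Gaussians, and let $q$ be within distance $1-\zeta$ of each component. If the input is i.i.d. from $q$, then every measurable set $G$ of datasets satisfies*
$$\Pr[\Lambda\cap G\ne\emptyset]\ \ge\ p^n(G)-\tfrac1{20}.$$

We need a way to perturb a point $u$ using two samples and a random seed. The perturbation must be large enough to leave a rare set, yet small enough that the samples say little about where $u$ lands.

**Definition 2.2.** Let $K\ge2$. A family $\mathcal F$ of distributions on $\mathcal X$ is *$K$-self-correcting* if for every $\beta\in(0,1/K]$ there is a measurable map $\phi_\beta:\mathcal X\times(\mathcal X^2\times[0,1])\to\mathcal X$ with the following property. Take any $p\in\mathcal F$ and any measurable $f:\mathcal X\to[0,1]$ with $\int f\,dp=\beta$. For independent $U,U'\sim p$ and $\xi,\xi'\sim p^2\times\mathrm{Unif}[0,1]$:

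1. $\phi_\beta(U,\xi)\sim p$;
2. $\mathbb E\,f(\phi_\beta(U,\xi))\,f(\phi_\beta(U,\xi'))\le\beta/2$;
3. $\mathbb E\,f(\phi_\beta(U,\xi))\,f(\phi_\beta(U',\xi))\le K\beta^2$.

The property persists when $K$ increases. We set $\eta_K=1/(512K)$ and $\beta_k=(4/5)^k/K$.

**Claim 2.3.** *The family of all Gaussians on $\mathbb R^d$ or $\mathbb R^{\mathbb N}$ is $16$-self-correcting, by maps that ignore the seed.*

For Section 3 we must allow dependent data. A *stream* is a sequence $X_1,X_2,\dots$ adapted to a filtration. We write $\nu_t$ for the conditional law of $X_t$ given the past. For $c\in(0,1]$, the stream *$c$-covers* $p$ if, almost surely,
$$\int f\,d\nu_t\ \ge\ c\left(\int f\,dp-\eta_K\right)\qquad\text{for all $t$ and all measurable } f:\mathcal X\to[0,1].\tag{1}$$
For example, a stream with $d_{\mathrm{TV}}(\nu_t,p)\le\eta_K$ for all $t$ $1$-covers $p$.

**The list.** Attach an independent uniform seed to each point of the stream. A *group* is a subsequence of odd length, written in stream order as $x_k,y_k,\dots,x_1,y_1,u$. Its *value* is $z_k$, where
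$$z_0=u,\qquad z_i=\phi_{\beta_i}\big(z_{i-1},(x_i,y_i,\omega_i)\big),$$
and $\omega_i$ is the seed of $x_i$. Let $\Lambda_{m,n}$ consist of all tuples of values of $n$ groups in $X_1,\dots,X_m$, each group ending before the next begins. Every position is unused, ends a group, or lies earlier in a group. Hence $|\Lambda_{m,n}|\le3^m$.

**Claim 2.4.** *Let $p$ be a finite mixture of members of a $K$-self-correcting family, and suppose the stream $c$-covers each component. For every measurable $G\subseteq\mathcal X^n$,*
$$\Pr[\Lambda_{m,n}\cap G\ne\emptyset]\ \ge\ p^n(G)-\frac{4000Kn}{c^4m}.$$

The last claim supplies such a stream from any positive overlap.

**Claim 2.5.** *For every $\zeta\in(0,1)$ there are $J\in\mathbb N$, $c>0$, and a randomized map from $3^J$ points to one point, with the following property. Let $Q$ be the law of its output on i.i.d. inputs from $q$. Then an i.i.d. stream from $Q$ $c$-covers every Gaussian $p$ with $d_{\mathrm{TV}}(p,q)\le1-\zeta$. Here $K=16$, and $J$ and $c$ depend only on $\zeta$.*

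*Proof of Theorem 2.1.* Use Claim 2.5 to produce $m=\lceil 80000\cdot16/c^4\rceil\,n$ independent draws from $Q$. Output $\Lambda_{m,n}$, and apply Claims 2.3 and 2.4. ∎

### 2.1 Proof of Claim 2.3

Let $s=2/\log_2(1/\beta)\le1/2$ and $\rho=\sqrt{1-s}$. Choose real $a,b$ with $a+b=1-\rho$ and $a^2+b^2=s$. They exist because $(1-\rho)^2\le2(1-\rho^2)$. Define
$$\phi_\beta(u,(x,y,\omega))=\rho u+ax+by.$$
The coefficients sum to one, and so do their squares. This gives property 1. The map commutes with affine maps, so we may assume that $p$ is standard.

The two points in property 2 have correlation $1-s$. The two points in property 3 have correlation $s$. By Proposition A.3(a), the respective expectations are at most
$$\beta^{2/(2-s)}\le\beta^{1+s/2}=\beta/2\qquad\text{and}\qquad\beta^{2/(1+s)}\le\beta^{2-2s}=16\beta^2.\qquad∎$$

### 2.2 Proof of Claim 2.4

We describe a selector that knows $p$ and $G$, reads the stream in order, and picks $n$ groups. It is used only in the analysis. In Steps 1 and 2, $p$ denotes a single component.

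**Step 1: enlarging a target.** Let $k\ge1$ and $p(B)\ge\beta_k$. Write $\beta=\beta_k$ and $\phi=\phi_\beta$. An *attempt* reads four points, forms $\xi$ and $\xi'$ from them and their seeds, and sets
$$B'=\{u:\ \phi(u,\xi)\in B\ \text{ or }\ \phi(u,\xi')\in B\}.$$
It *succeeds* if $p(B')\ge\beta_{k-1}=\frac54\beta$.

First suppose that the four points are i.i.d. from $p$. Put $f=\frac{\beta}{p(B)}\mathbf 1_B$ and
$$W=\frac1\beta\int\max\{f(\phi(u,\xi)),\,f(\phi(u,\xi'))\}\,dp(u)\ \le\ \frac{p(B')}{\beta}.$$
For $x,y\in[0,1]$ we have $x+y-xy\le\max\{x,y\}\le x+y$. Properties 1 and 2 therefore give $\mathbb EW\ge3/2$, and property 3 gives $\mathbb EW^2\le4K$. By Cauchy–Schwarz,
$$\Pr[W\ge5/4]\ \ge\ \frac{(\mathbb EW-5/4)^2}{\mathbb EW^2}\ \ge\ \frac1{64K}.$$

Now take the four points from the stream. Average the success indicator over the seeds. Apply (1) to the four points from last to first, taking the positive part after each application. Conditionally on the past, the attempt succeeds with probability at least
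$$c^4\left(\frac1{64K}-4\eta_K\right)=\frac{c^4}{128K}.$$

**Step 2: reaching a target.** Let $p(B)>0$, and let $k\ge0$ be least with $\beta_k\le p(B)$. Then $k\le1+5\log(1/p(B))$.

Set $B_k=B$. For $i=k,\dots,1$, repeat attempts on $B_i$ until one succeeds, and call the resulting set $B_{i-1}$. Then read points until some $u$ lies in $B_0$. Since $p(B_0)\ge1/K$, each point does so with conditional probability at least $c/(2K)$.

Put $z_0=u$. Given $z_{i-1}\in B_{i-1}$, one of the two pairs in the successful attempt at level $i$ sends it to some $z_i\in B_i$. These pairs and $u$ form a group whose value lies in $B$. The expected number of points read is at most
$$\frac{512K}{c^4}\Big(2+5\log\frac1{p(B)}\Big).\tag{2}$$

**Step 3: choosing the targets.** Now let $p$ be the whole mixture. Define
$$F_i(z_1,\dots,z_i)=p^{n-i}\{y:\ (z_1,\dots,z_i,y)\in G\},$$
so that $F_0=p^n(G)$ and $F_n=\mathbf 1_G$. Suppose the values $z_1,\dots,z_{i-1}$ of the first $i-1$ groups are chosen, and write $F(z)=F_i(z_1,\dots,z_{i-1},z)$.

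Independently of the stream, the selector draws a component $p_j$ according to the mixture weights, and a point $Z\sim p_j$. It applies Step 2 to $p_j$ and
$$B=\{z:\ F(z)\ge F(Z)\}.$$
Since $p_j(B)$ is the upper tail probability of $F$ at an independent draw, we have $\Pr[p_j(B)\le t]\le t$ for all $t\ge0$. Thus $\mathbb E\log(1/p_j(B))\le1$. By (2), this group costs at most $4000K/c^4$ reads in expectation.

The resulting value $z_i$ satisfies $F(z_i)\ge F(Z)$. The conditional mean of $F(Z)$ is $F_{i-1}(z_1,\dots,z_{i-1})$. Induction on $i$ gives
$$\Pr[(z_1,\dots,z_n)\in G]\ \ge\ p^n(G).$$
This tuple belongs to $\Lambda_{m,n}$ unless the selector reads more than $m$ points. Markov's inequality finishes the proof. ∎

### 2.3 Proof of Claim 2.5

Let $R_\theta$ be the rotation of $\mathbb R^3$ by angle $\theta$ about the axis $(1,1,1)$. It acts on triples $X=(X_1,X_2,X_3)$ of points by linear combinations, and it preserves $p^3$ for every Gaussian $p$. Below, $\theta$ is uniform and independent of $X$.

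**Lemma 2.6.** *For every $\tau\in(0,1/2)$ there is $\delta>0$ such that, for every Gaussian $p$ and every set $A$ with $\tau\le p(A)\le1-\tau$,*
$$\Pr_{X\sim p^3}\big[X\in A^3\ \text{ and }\ (R_\theta X)_1\notin A\big]\ \ge\ \delta.$$

*Proof.* Suppose that the probability tends to zero along a sequence of examples. All limits below refer to this sequence. By affine invariance we may take $p$ standard. Approximating $A$ by cylinder sets and halving $\tau$, we may take each dimension finite. Norms are Gaussian $L^2$ norms, and $h_k$ denotes the Hermite component of degree $k$ of a function $h$.

Let $f=\mathbf 1_A$ and $F(X)=f(X_1)f(X_2)f(X_3)$. Let $\Pi$ denote averaging over $R_\theta$, which is an orthogonal projection. Cyclic shifts of the triple are among these rotations. A union bound over the three coordinates therefore gives
$$\|F-\Pi F\|^2=\Pr[F(X)=1,\ F(R_\theta X)=0]=o(1).$$

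The correlation between $X_1$ and $(R_\theta X)_1$ is $(1+2\cos\theta)/3$. Writing $\tilde h(X)=h(X_1)$, we get
$$\|\Pi\tilde h\|^2=\sum_k m_k\|h_k\|^2,\qquad m_k=\mathbb E\Big(\frac{1+2\cos\theta}{3}\Big)^k.\tag{3}$$
Here $m_1=m_2=1/3$ and $m_3=7/27$. For $k\ge4$ we have $m_k\le m_4=19/81$. Also $m_k\to0$ as $k\to\infty$.

*The function $f$ is stable under noise.* Let $h=\sum_{k>D}f_k$. By (3),
$$\tau^2\|h\|^2\le\langle F,\tilde h\rangle=\langle F-\Pi F,\tilde h\rangle+\langle F,\Pi\tilde h\rangle\le\Big(o(1)+\sup_{k>D}\sqrt{m_k}\Big)\|h\|.$$
So $\limsup\|h\|$ tends to zero as $D\to\infty$. Let $T_\rho$ be the noise operator, which multiplies degree $k$ by $\rho^k$. It follows that $\limsup\|f-T_\rho f\|$ tends to zero as $\rho\uparrow1$.

Fix $t\in(0,e^{-2})$. Then fix $\rho\in(0,1)$ so that $g=T_\rho f$ eventually satisfies
$$\Pr[|f-g|>t]\le\tau/4.\tag{4}$$

*The logarithm of $g$ is nearly quadratic.* Let $\psi=-\log g\ge0$ and $\Psi(X)=\psi(X_1)+\psi(X_2)+\psi(X_3)$. Then $e^{-\Psi}=T_\rho F$. The noise operator is a contraction that commutes with rotations, so $e^{-\Psi(X)}-e^{-\Psi(R_\theta X)}\to0$ in probability.

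By Proposition A.3(b), $\mathbb Ee^{r\psi}\le1/\tau$ for a fixed $r>0$. Hence $\Psi$ is tight, and $\Psi(X)-\Psi(R_\theta X)\to0$ in probability. The same moment bound upgrades this to convergence in $L^2$. Since $\Pi\Psi=3\Pi\tilde\psi$, equation (3) gives
$$o(1)=\|\Psi-\Pi\Psi\|^2=\sum_{k\ge1}(3-9m_k)\|\psi_k\|^2\ \ge\ \frac23\sum_{k\ge3}\|\psi_k\|^2.$$
So the polynomial $P=\psi_0+\psi_1+\psi_2$ eventually satisfies
$$\Pr[|\psi-P|>t]\le\tau/4.\tag{5}$$

*A contradiction.* Outside the exceptional events in (4) and (5), we have $|P|\le3t$ on $A$ and $P\ge1$ off $A$. Thus $\Pr[|P|\le3t]\ge\tau/2$ and $\|P\|\ge\sqrt{\tau/2}$. For $t$ small enough in terms of $\tau$, this contradicts Proposition A.3(c). ∎

*Proof of Claim 2.5.* Take $\delta$ from Lemma 2.6 with $\tau=\min\{\zeta/2,\eta_{16}\}$, and let $J=\lceil2/\delta\rceil$. Set $Q_0=q$. To draw from $Q_{j+1}$, draw $X\sim Q_j^3$ and output $X_1$ or $(R_\theta X)_1$ with equal probability. Let $Q=Q_J$.

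Fix a Gaussian $p$ with $d_{\mathrm{TV}}(p,q)\le1-\zeta$. We construct sets $A_j$ with $Q_j\ge c_j\mathbf 1_{A_j}\,p$ as measures, where $c_0=\zeta/2$ and $c_{j+1}=c_j^3\delta/4$.

Let $q'$ be the density with respect to $p$ of the absolutely continuous part of $q$. Since $\int\min\{1,q'\}\,dp\ge\zeta$, the set $A_0=\{q'\ge\zeta/2\}$ has $p(A_0)\ge\zeta/2$.

Given $A_j$, let $v(z)=\Pr_{X\sim p^3}[X\in A_j^3\mid(R_\theta X)_1=z]$. Then
$$Q_{j+1}\ \ge\ \tfrac12\big(c_j\mathbf 1_{A_j}+c_j^3v\big)\,p,$$
so we may take $A_{j+1}=A_j\cup\{v\ge\delta/2\}$. If $p(A_j)\le1-\tau$, the lemma gives $\int_{A_j^c}v\,dp\ge\delta$. Since $v\le1$, this implies $p(A_{j+1})\ge p(A_j)+\delta/2$.

Therefore $p(A_J)\ge1-\eta_{16}$, and (1) holds with $c=c_J$. ∎

### 2.4 From Datasets to a Learner

**Corollary 2.7.** *Let $\mathcal C$ be a class of finite Gaussian mixtures, and let $\zeta,\sigma,\delta\in(0,1)$. There is a learner that uses $O_\zeta(n_{\mathcal C}(\varepsilon)\log(2/\delta)/\sigma^2)$ samples from $q$ and has the following guarantee. If $q$ is within $\eta$ of $p\in\mathcal C$ and within $1-\zeta$ of each component of $p$, then with probability at least $1-\delta$ the output is within $2\eta+3\varepsilon+\sigma$ of $p$.*

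*Proof.* Draw the coins of the realizable learner, and run it on every dataset in $\Lambda$. Apply Theorem 2.1 to the set $G$ of datasets on which its error is at most $\varepsilon$, and average over the coins. With probability at least $17/20$, some answer is within $\varepsilon$ of $p$. Repeat this $O(\log(2/\delta))$ times, pool the answers, and apply Lemma A.1 to fresh samples. ∎

## 3 Gaussian Learnability Implies Robust Learnability

The two theorems of this section together form the formal version of Theorem 1.4.

**Theorem 3.1.** *Let $\mathcal C$ be any class of Gaussians, and let $n=n_{\mathcal C}(\varepsilon)<\infty$.*

1. *For every $\gamma\in(0,1]$, $O_\gamma(n)$ samples suffice for error $(3+\gamma)\,\mathrm{opt}+8\varepsilon$ with probability at least $9/10$.*
2. *$O(n\log(2/\delta)/\varepsilon^2)$ samples suffice for error $3\,\mathrm{opt}+4\varepsilon$ with probability at least $1-\delta$.*

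*The implied constants depend on neither $\mathcal C$ nor $\varepsilon$. In particular, every learnable class of Gaussians is $3$-robustly learnable.*

We prove the adaptive result more generally. Call a family *$K$-regular* if it is $K$-self-correcting and any two members satisfy
$$\mathrm{KL}(p\|p')\le K\,d_{\mathrm{TV}}(p,p')^2\qquad\text{whenever }d_{\mathrm{TV}}(p,p')\le1/K.\tag{6}$$
By Claim 2.3 and Proposition A.3(d), the Gaussians are $K$-regular for an absolute constant $K$.

**Theorem 3.2.** *For every $K\ge2$ there is a constant $C_K$ with the following property. Let $\mathcal C$ be a subset of a $K$-regular family, and put $\eta^*=\eta_K/32$. Let $\varepsilon\le\eta^*$, $\gamma\in(0,1]$ and $m\ge C_K\,n_{\mathcal C}(\varepsilon)/\gamma^2$. There is a learner that, for every $\eta\le\eta^*$ and every $\eta$-corrupted sample of size $m$ from any $p\in\mathcal C$, outputs $h\in\mathcal C$ with*
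$$d_{\mathrm{TV}}(h,p)\le(2+\gamma)\eta+8\varepsilon,$$
*except with probability at most $\frac1{20}e^{-\gamma^2\varepsilon^2m/16}$.*

If $\eta$ or $\varepsilon$ exceeds $\eta^*$, error $O_K(\eta+\varepsilon)$ is trivial. So for all $\eta$ and $\varepsilon$, this error is achieved with probability $1-\delta$ from $O_K(n_{\mathcal C}(\varepsilon)+\log(1/\delta)/\varepsilon^2)$ samples.

The learner first finds a neighborhood of $p$ of small constant radius, and then works inside it. The next claim handles the first stage. Put $\kappa=\eta_K/16$.

**Claim 3.3.** *Under the hypotheses of Theorem 3.2, there are sets $G_p\subseteq\mathcal X^m$, for $p\in\mathcal C$, such that:*

1. *$p^m(G_p)\ge1/2$;*
2. *if $y\in G_p$ and $y'\in G_{p'}$ differ in at most $4\kappa m$ positions, then $d_{\mathrm{TV}}(p,p')\le12\eta_K$.*

### 3.1 Proof of Claim 3.3

**A learner for streams.** Let $n=n_{\mathcal C}(\varepsilon)$. Consider a stream with $d_{\mathrm{TV}}(\nu_t,p)\le\eta_K$ for all $t$. Run the realizable learner on every dataset in $\Lambda_{m_1,n}$, where $m_1=\lceil80000Kn\rceil$. By Claim 2.4, with probability at least $17/20$ some answer is within $\varepsilon$ of $p$.

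Apply Lemma A.1 to the subsequent points, with $\sigma=\eta_K$ and $\delta=1/20$. We obtain a learner $A$ that reads $N=O_K(n)$ points. Its output is within $6\eta_K$ of $p$ with probability at least $4/5$.

**The sets.** Fix a point $x_0\in\mathcal X$. For $y\in\mathcal X^m$ and $T\subseteq[m]$, let $y^T$ be $y$ with the entries in $T$ replaced by $x_0$. Let $A'$ permute its input uniformly at random and run $A$ on the first $N$ entries. Define $G_p$ to be the set of $y$ such that
$$\Pr\big[d_{\mathrm{TV}}(A'(y^T),p)\le6\eta_K\big]>\tfrac12\qquad\text{for all $T$ with }|T|\le4\kappa m.$$

For part 2, let $T$ be the set of positions where $y$ and $y'$ differ. Then $y^T=y'^T$. Two events of probability above $1/2$ intersect, so some output is within $6\eta_K$ of both $p$ and $p'$.

**Proof of part 1.** Draw a sample from $p^m$. If it lies outside $G_p$, let $T$ be the first set that witnesses this. Otherwise let $T=\emptyset$. It suffices to show that $A'$ fails on the resulting input with probability at most $1/4$.

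Let $Y_1,\dots,Y_m$ be the sample after the random permutation, and let $D_t$ indicate that $Y_t$ was replaced. The pairs $(Y_t,D_t)$ are exchangeable, and $Y\sim p^m$. Let $\mathcal H_t$ be the history of the first $t$ pairs. We take $C_K$ large enough that $m\ge2N$. For $t<N$, exchangeability gives
$$\Pr[D_{t+1}=1\mid\mathcal H_t]\le\frac{4\kappa m}{m-N}\le\frac{\eta_K}2.$$

Let $\ell_t$ be the conditional probability of the observed pattern $(D_1,\dots,D_t)$ given $Y_1,\dots,Y_t$. Call time $t$ *bad* if $\ell_t<2^{-N}/(20N)$. There are at most $2^N$ patterns, so some time $t<N$ is bad with probability at most $1/20$.

Given $\mathcal H_t$, the law of $(Y_{t+1},\dots,Y_m)$ is exchangeable and has density at most $1/\ell_t$ with respect to $p^{m-t}$. Relative entropy to a product measure is at least the sum of the marginal relative entropies. If $t$ is not bad, we therefore have
$$\mathrm{KL}\big(\mathrm{Law}(Y_{t+1}\mid\mathcal H_t)\,\|\,p\big)\le\frac{\log(20N2^N)}{m-N}\le\frac{\eta_K^2}2,$$
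provided $C_K$ is large enough. By Pinsker's inequality, this law is within $\eta_K/2$ of $p$. Hence the next input to $A$ has conditional law within $\eta_K$ of $p$.

From the first bad time onward, and after time $N$, substitute fresh samples from $p$. This produces a stream on which $A$ fails with probability at most $1/5$. Its first $N$ points differ from the actual input with probability at most $1/20$. So $A'$ fails with probability at most $1/4$. ∎

### 3.2 Proof of Theorem 3.2

Let $S\sim q^m$ be the sample before the adversary acts, and let $S'$ be the learner's input. Write $n=n_{\mathcal C}(\varepsilon)$.

**Finding the neighborhood.** The learner picks any $\hat p\in\mathcal C$ such that $S'$ is within Hamming distance $2\kappa m$ of $G_{\hat p}$. If there is none, it outputs an arbitrary member of $\mathcal C$.

Couple $S$ optimally, coordinate by coordinate, with $S^\circ\sim p^m$. Since $\eta\le\kappa/2$, Hoeffding's inequality shows that $S'$ and $S^\circ$ differ in at most $\kappa m$ positions, except with probability $e^{-\kappa^2m/2}$. By Claim 3.3(1) and Proposition A.4(c), $S^\circ$ is within $\kappa m$ of $G_p$, except with probability $2e^{-\kappa^2m}$.

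Outside these events, $p$ is an admissible choice. By Claim 3.3(2), every admissible choice then satisfies $d_{\mathrm{TV}}(\hat p,p)\le12\eta_K$.

**The local tournament.** Fix in advance a maximal set $\mathcal N\subseteq\mathcal C$ with pairwise distances greater than $2\varepsilon$. For each pair in $\mathcal N$, fix an event that attains their total variation distance. Say that $h'$ *beats* $h$ if the frequency of this event in $S'$ is at least as close to its probability under $h'$ as to its probability under $h$. By convention, each hypothesis beats itself.

Let $H=\{h\in\mathcal N:\ d_{\mathrm{TV}}(h,\hat p)\le12\eta_K+2\varepsilon\}$. The learner outputs $\hat h\in H$ minimizing
$$\mathrm{rad}(h)=\max\{d_{\mathrm{TV}}(h,h'):\ h'\in H\text{ beats }h\}.$$

For the analysis, fix $h_1\in\mathcal N$ within $2\varepsilon$ of $p$. By (6) and Lemma A.2, only finitely many points of $\mathcal N$ lie within $1/K$ of $h_1$. List them as $h_1,h_2,\dots$ in order of increasing distance $r_j$ from $h_1$. The same two facts, applied to $h_1,\dots,h_j$, give
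$$\log j\le3Knr_j^2\qquad(j\ge2).$$
This list does not depend on the data. If the first stage succeeds, then $h_1\in H$. Moreover, $H$ is contained in the list, because $24\eta_K+4\varepsilon\le1/K$.

Let $E_j$ be the event fixed for the pair $h_1,h_j$. We bound the probability that, for some $j\ge2$, the frequency of $E_j$ in $S$ differs from $q(E_j)$ by more than $\gamma r_j/8$. Using $r_j>2\varepsilon$ and $C_K\ge1152K$, it is at most
$$\sum_{j\ge2}2e^{-m\gamma^2r_j^2/32}\ \le\ 2e^{-m\gamma^2\varepsilon^2/16}\sum_{j\ge2}j^{-6}\ \le\ 0.04\,e^{-m\gamma^2\varepsilon^2/16}.$$

Outside this event, the frequency of $E_j$ in $S'$ is within $2\varepsilon+\eta+\gamma r_j/8$ of $h_1(E_j)$. If $h_j$ beats $h_1$, this quantity is at least $r_j/2$. That forces $r_j\le(2+\gamma)(\eta+2\varepsilon)$, so the same bound holds for $\mathrm{rad}(h_1)$.

One of $\hat h$ and $h_1$ beats the other, and $\mathrm{rad}(\hat h)\le\mathrm{rad}(h_1)$. Hence
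$$d_{\mathrm{TV}}(\hat h,p)\le\mathrm{rad}(h_1)+2\varepsilon\le(2+\gamma)\eta+8\varepsilon.$$
Finally, the first stage fails with probability at most $3e^{-\kappa^2m/2}$. Since $\varepsilon\le\kappa$, this is at most $0.01\,e^{-m\gamma^2\varepsilon^2/16}$ for large $C_K$. ∎

### 3.3 Proof of Theorem 3.1

Fix $p\in\mathcal C$ and let $\eta=d_{\mathrm{TV}}(p,q)$. We bound the distance from the output to $p$. The theorem then follows from the triangle inequality by letting $\eta$ decrease to $\mathrm{opt}$. We may assume $\eta\le1/2$, since otherwise the bounds are trivial.

Part 2 is Corollary 2.7 with $\zeta=1/2$ and $\sigma=\varepsilon$.

For part 1, let $\tau=\gamma\eta^*/16$ and $\sigma=\gamma\tau/4$. With $O_\gamma(n)$ samples, Corollary 2.7 gives a hypothesis $g_1$ within $2\eta+3\varepsilon+\sigma$ of $p$, except with probability $1/20$. If $\varepsilon>\sigma$, output $g_1$.

Otherwise $g_1$ has error at most $2\eta+\gamma\tau$. Let $g_2$ be the output of the learner in Theorem 3.2. Output $g_2$ if $d_{\mathrm{TV}}(g_1,g_2)\le8\tau$, and $g_1$ otherwise. With probability at least $9/10$, the applicable guarantees all hold. There are three cases.

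- If $\eta\le\tau$, then $d_{\mathrm{TV}}(g_1,g_2)\le3\tau+5\tau$. We output $g_2$, whose error is at most $(2+\gamma)\eta+8\varepsilon$.
- If $\tau<\eta\le\eta^*$, both hypotheses have error at most $(2+\gamma)\eta+8\varepsilon$.
- If $\eta>\eta^*$, the output is within $8\tau$ of $g_1$. Its error is at most $2\eta+9\tau\le(2+\gamma)\eta$. ∎

## 4 Sharp Limits for Mixtures and Products

The two theorems of this section together form the formal version of Theorem 1.6.

**Theorem 4.1.**

1. *Let $\mathcal C$ be a class of Gaussian mixtures whose weights are all at least $w$, and let $0<\zeta<w$. Whenever $\mathrm{opt}<w-\zeta$, $O_\zeta(n_{\mathcal C}(\varepsilon)\log(2/\delta)/\varepsilon^2)$ samples suffice for error $3\,\mathrm{opt}+4\varepsilon$ with probability at least $1-\delta$.*
2. *For each $w\in(0,1/2]$ there is a learnable class of mixtures with weights $w$ and $1-w$ for which, after deleting mass $w$, no sample size suffices for error $1/4$.*
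3. *Some learnable class of mixtures of two Gaussians is not $\alpha$-robustly learnable for any $\alpha$.*

Thus the threshold in part 1 is exact for every $w<1/12$.

For $\Theta\subseteq[0,1]$, let $\mathcal P_\Theta$ be the family of product distributions on $\{0,1\}^{\mathbb N}$ whose biases all lie in $\Theta$.

**Theorem 4.2.** *If $\Theta\subseteq\{0,1\}\cup[\lambda,1-\lambda]$ for some $\lambda\in(0,1/2]$, then $\mathcal P_\Theta$ is $K$-regular for a constant $K=K(\lambda)$, so Theorem 3.2 applies to all its subclasses. Otherwise, some learnable subclass of $\mathcal P_\Theta$ is not $\alpha$-robustly learnable for any $\alpha$.*

The negative parts follow the construction of [BBKL23], whose learnability argument we isolate first.

**Claim 4.3.** *Let $\mathcal C=\bigcup_j\mathcal C_j$ be countable. Suppose $\sup_{p\in\mathcal C_j}d_{\mathrm{TV}}(p,p_0)\to0$ for some distribution $p_0$. Suppose also that there is a map $\mathrm{dec}:\mathcal X\to\mathcal C$ with $\Pr_{x\sim p}[\mathrm{dec}(x)=p]\ge t_j>0$ for all $j$ and all $p\in\mathcal C_j$. Then $\mathcal C$ is learnable.*

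*Proof.* For all but finitely many $j$, $p_0$ is within $\varepsilon$ of every member of $\mathcal C_j$. For the remaining $j$, decoding $O(\max_j1/t_j)$ samples produces $p$ with probability at least $19/20$. Apply Lemma A.1 to $p_0$ and the decoded distributions. ∎

### 4.1 Proof of Theorem 4.1

Suppose $d_{\mathrm{TV}}(p,q)\le w-\zeta$, and let $p_j$ be a component of $p$. Every event $E$ satisfies $q(E)\ge w\,p_j(E)-(w-\zeta)$. Hence $p_j(E)-q(E)\le1-\zeta$. Corollary 2.7 with $\sigma=\varepsilon$ now gives part 1.

For the other parts, let $e_0,e_1,\dots$ be the coordinate vectors of $\mathbb R^{\mathbb N}$. Let $\langle i,j\rangle$ be an injective integer encoding of pairs. Let $\mathcal C_j$ consist of the distributions
$$(1-w_j)\,N(\theta_je_i,I)+w_j\,N(10\langle i,j\rangle e_0,I),\qquad i\ge1,$$
where $0<\theta_j\le1$. Rounding one tenth of coordinate $0$ of a sample identifies the distribution with probability at least $w_j/2$.

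Deleting the second component leaves the infinite family $N(\theta_je_i,I)$. Its members are more than $\theta_j/2$ apart, and each has relative entropy at most $1/2$ to $N(0,I)$. By Lemma A.2, no sample size suffices for error $\theta_j/4$.

For part 2, use a single $j$, with $w_j=w$ and $\theta_j=1$. For part 3, use all $j\ge2$, with $w_j=j^{-2}$ and $\theta_j=1/j$. Claim 4.3 shows that both classes are learnable. In part 3, an $\alpha$-robust learner would achieve error $\alpha j^{-2}+1/(8j)\le\theta_j/4$ for any fixed $j\ge8\alpha$, which is impossible. ∎

### 4.2 Proof of Theorem 4.2

**Self-correction.** Let $b=2+\log(1/\lambda)$ and $K=4^{b/\lambda}$. For $\beta\le1/K$, put $\ell=\log_2(1/\beta)$ and $s=b/\ell\le\lambda/2$. The map $\phi_\beta$ uses its seed to replace each coordinate of $u$, independently with probability $s$, by the corresponding coordinate of $x$. Property 1 is immediate.

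In the notation of Proposition A.4(a), the expectation in property 2 is $\|T_{1-s}f\|_2^2$. Choose $r$ with $1-2/r=1/\ell$. Then
$$\frac{\lambda^{1-2/r}}{r-1}=\lambda^{1/\ell}\,\frac{\ell-1}{\ell+1}\ \ge\ 1-\frac b\ell\ \ge\ (1-s)^2.$$
So the expectation is at most $\beta^{1+1/\ell}=\beta/2$.

The expectation in property 3 is $\|T_{\sqrt s}f\|_2^2$. Taking $r=1+\lambda/s$ bounds it by $\beta^{2-2s/\lambda}=K\beta^2$.

**Condition (6).** If $d_{\mathrm{TV}}(p,p')<\lambda$, then corresponding marginals have the same support. Let $\Delta_i$ be the distance between the $i$th marginals. Bounding relative entropy by $\chi^2$ in each coordinate gives $\mathrm{KL}(p\|p')\le(2/\lambda)\sum_i\Delta_i^2$. Proposition A.4(b) now gives (6), after increasing $K$.

**The converse.** By symmetry, suppose that $\Theta$ accumulates at $0$. For each $j\ge8$, choose $\tau_j\in\Theta\cap(0,j^{-2}]$. Let $\sigma$ range over a sequence in $\Theta\cap(0,1/j]$ that tends to zero, and put $M=\lceil1/(j\sigma)\rceil$.

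For each $\sigma$, and each set $A$ of $M$ of the first $2M$ even coordinates, the class $\mathcal C_j$ has one member. Its biases are:

- $\sigma$ on the coordinates in $A$;
- $\tau_j$ on one odd coordinate reserved for this member;
- elements of $\Theta$ with total sum at most $\tau_j$ on all other coordinates.

Each member is within $4/j$ of the point mass at zero. With probability at least $\tau_j/2$, its reserved coordinate is the only nonzero one. So Claim 4.3 shows that the union of the $\mathcal C_j$ is learnable.

Now condition on all coordinates outside $A$ being zero. This deletes mass at most $2/j^2$. The result has relative entropy $M\log\frac1{1-\sigma}\le1$ to the product with bias $\sigma$ on the first $2M$ even coordinates and zero elsewhere.

By the Gilbert–Varshamov bound, there are $2^{\Omega(M)}$ sets $A$ with $|A\setminus A'|\ge M/4$ for every distinct pair. The corresponding distributions are at least $1-e^{-1/(4j)}>1/(8j)$ apart. Since $M$ is unbounded, Lemma A.2 rules out error $1/(16j)$ at every sample size. For large $j$, this rules out $\alpha$-robust learning. ∎

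## 5 Existence of Robust Compression Schemes

An *$(s,t,n)$ compression scheme* for $\mathcal C$ at accuracy $\varepsilon$ is a decoder with the following property [ABH+20]. Given $n$ samples from any $p\in\mathcal C$, with probability at least $2/3$ some message of at most $s$ sample points and $t$ bits decodes to within $\varepsilon$ of $p$. The scheme is *$r$-robust* if the same holds for samples from any $q$ within $r$ of $p$.

In general, compression does not imply robust compression [BBKL23]. For Gaussians it does.

**Theorem 5.1.** *If a class of Gaussians has an $(s,t,n)$ scheme, then it has a $2^{-13}$-robust $\big(O(s\log2n),\ t+O(s\log2n),\ O(n)\big)$ scheme at the same accuracy.*

*Proof.* Let $G$ be the set of datasets of size $2n$ that admit a successful message. Then $p^{2n}(G)\ge8/9$. Since $\eta_{16}=2^{-13}$, an i.i.d. stream from $q$ $1$-covers $p$.

Run the selector from Section 2.2. Except with probability $1/9$, it reads $O(n)$ points. Except with a further probability $1/9$, all its targets have mass at least $1/(18n)$, so every group has $O(\log2n)$ points. Hence, with probability at least $2/3$, both bounds hold and the synthesized dataset lies in $G$.

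Take a successful message for this dataset. Replace each of its points by the corresponding group, and append the group boundaries. The new decoder computes the values of the groups and calls the old decoder. ∎

## 6 Conclusions

For every class of Gaussians, the realizable, agnostic and adaptively robust sample complexities agree up to constant factors in sample size and accuracy. Subtractive contamination defeats a general learner by hiding rare events. For a Gaussian, those events can be rebuilt from ordinary ones.

Our bound on $L_\zeta$ is not explicit, and its true dependence on the overlap is open. It would also be useful to know which other families are self-correcting. High-temperature Ising models are a natural candidate. Their usual dynamics are hypercontractive, but we do not know how to simulate those dynamics from a few samples.

## A Additional Preliminaries

**Lemma A.1 (Hypothesis selection, after [Yat85, DL01]).** *Let $H$ be a finite set of distributions, one of which is within $\varepsilon$ of $p$. Suppose a stream satisfies $d_{\mathrm{TV}}(\nu_t,p)\le\eta$ for all $t$. From $O(\log(2|H|/\delta)/\sigma^2)$ points, one can select a member of $H$ within $2\eta+3\varepsilon+\sigma$ of $p$, with probability at least $1-\delta$.*

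*Proof.* For each pair in $H$, fix an event that attains their distance. By Azuma's inequality and a union bound, with probability at least $1-\delta$ all these events have empirical frequencies within $\eta+\sigma/2$ of their probabilities under $p$. Select the hypothesis whose largest discrepancy from these frequencies is least. That discrepancy, like the one of the good hypothesis, is at most $\varepsilon+\eta+\sigma/2$. The two hypotheses are therefore within $2\varepsilon+2\eta+\sigma$ of each other. ∎

**Lemma A.2 (Fano).** *Let $p_1,\dots,p_N$, with $N\ge2$, be pairwise more than $2\varepsilon$ apart. Suppose $\mathrm{KL}(p_i\|q)\le r$ for some $q$ and all $i$. If $n$ samples suffice to learn each $p_i$ to error $\varepsilon$ with probability $9/10$, then $\log N\le3nr$.*

*Proof.* The sample identifies a uniformly random index with error probability at most $1/10$. Fano's inequality bounds their mutual information below by $0.9\log N-0.33\ge\frac13\log N$. This mutual information is at most $nr$. ∎

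The following results are stated in finite dimension. Their constants do not depend on the dimension. Where we use them on sequence spaces, they extend by conditioning on the first $d$ coordinates and letting $d\to\infty$.

**Proposition A.3 (Gaussian inequalities).** In (a)–(c), the underlying measure is standard Gaussian.

- **(a)** [Nel73] If $Z,Z'$ have correlation $s\in[0,1]$ and $f$ takes values in $[0,1]$, then $\mathbb Ef(Z)f(Z')\le\|f\|_{1+s}^2\le(\mathbb Ef)^{2/(1+s)}$.
- **(b)** [Bor82] Let $\rho\in(0,1)$ and $r=(1-\rho^2)/(1+\rho^2)$. For $f\ge0$, we have $\|T_\rho f\|_{-r}\ge\|f\|_r$. In particular, $\mathbb E(T_\rho\mathbf 1_A)^{-r}\le1/\Pr[A]$.
- **(c)** [CW01] There is an absolute constant $C$ such that every nonzero polynomial $P$ of degree at most two satisfies $\Pr[|P|\le t\|P\|_2]\le C\sqrt t$ for all $t>0$.
- **(d)** [DMR18, AAL23] There are absolute constants $c,C>0$ such that nondegenerate Gaussians $p=N(\mu,\Sigma)$ and $p'=N(\mu',\Sigma')$ with $d_{\mathrm{TV}}(p,p')\le c$ satisfy
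$$\max\big\{\|\Sigma'^{-1/2}(\mu-\mu')\|_2,\ \|\Sigma'^{-1/2}\Sigma\Sigma'^{-1/2}-I\|_F\big\}\le C\,d_{\mathrm{TV}}(p,p').$$

Part (d) implies (6), by the formula for Gaussian relative entropy and the inequality $x-\log(1+x)\le x^2$ for $|x|\le1/2$. Degenerate Gaussians at distance less than one have the same affine support, so the argument applies on that support.

**Proposition A.4 (Product inequalities).**

- **(a)** [OD14, Chapter 10] Consider a product of finite probability spaces in each of which all positive probabilities are at least $\lambda$. Let $T_\rho$ keep each coordinate with probability $\rho$ and resample it otherwise. If $r>2$ and $\rho^2\le\lambda^{1-2/r}/(r-1)$, then $\|T_\rho f\|_2\le\|f\|_{r/(r-1)}$. For $f$ with values in $[0,1]$, this gives $\|T_\rho f\|_2^2\le(\mathbb Ef)^{2-2/r}$.
- **(b)** [Kon25] There is an absolute constant $c>0$ such that two product distributions with marginal distances $\Delta_i$ are at distance at least $c\min\{1,\|\Delta\|_2\}$.
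- **(c)** [Tal95, Proposition 2.1.1] If $p^m(G)\ge1/2$, then a sample from $p^m$ is at Hamming distance at least $k$ from $G$ with probability at most $2e^{-k^2/m}$.
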